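# A jump at three moments in the local minimax gain of model-free envelope estimation of a mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free envelope estimators, and weighted averages of them, are designed to improve on a standard estimator without a likelihood. We ask how much improvement any method can guarantee. The target is the mean of an i.i.d. sample in fixed dimension $p$, and the envelope has known dimension $1\le u<p$. The distribution lies in a fixed neighborhood of a normal envelope model, in total variation weighted by $1+\|x\|^q$. For $2\le q<3$, no estimator reduces the mean squared error of the sample mean throughout the neighborhood by a fraction of larger order than $(\log n)^2/n$.

Suppose further that the neighborhood is small and that material and immaterial eigenvalues differ. Then this order is attained when $u=1$ and $2<q<3$. For $3\le q\le4$ and every $u$, the best fraction has order $n^{1-4/q}$, and a weighted envelope estimator attains it. The rate therefore jumps at $q=3$.

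**Keywords:** envelope methodology; model averaging; second-order minimax theory; exponential tilting; moment problems

## 1 Introduction

Consider independent observations $X_1,\ldots,X_n$ from a distribution on $\mathbb R^p$ with mean $\theta$ and covariance matrix $\Sigma>0$. The sample mean satisfies
$$
\sqrt n(\bar X-\theta)\overset d\to N(0,\Sigma). \tag{1}
$$
This is the simplest instance of the setting in which Cook and Zhang (2015) formulated model-free envelope estimation. When $\theta$ lies in a proper reducing subspace of $\Sigma$, an estimate of $\Sigma$ carries information about $\theta$. Under normality this information can remove most of the variance (Cook et al., 2010).

Several papers develop the method without normality. Cook and Zhang (2016) established root-$n$ consistency, and Zhang and Mai (2018) gave consistent criteria for the envelope dimension. Eck (2020) combined those criteria with the model averaging of Eck and Cook (2017) and studied the bootstrap for the resulting estimators. He presented them as a robust source of variance reduction in finite samples, and expected them to have lower asymptotic variance than the initial estimator whenever the envelope is proper. The closest distribution-free guarantees that we know concern generalized method of moments estimators. For example, Zhou et al. (2020) show that enveloping Huber regression does not increase its asymptotic variance at a fixed distribution with four predictor moments. These results do not say how large a reduction can be promised over a nonparametric class.

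In this paper we answer that question for (1), on neighborhoods of a normal envelope model that control $q$ moments. The table gives the order of the largest fraction of mean squared error that one estimator can remove at every distribution in the neighborhood.

| Moments | Guaranteed fraction | Conditions |
|---|---|---|
| $2\le q<3$ | at most $(\log n)^2/n$ | any $1\le u<p$, any radius |
| $2<q<3$ | exactly $(\log n)^2/n$ | $u=1$, small radius, separated eigenvalues |
| $3\le q\le4$ | exactly $n^{1-4/q}$ | any $1\le u<p$, small radius, separated eigenvalues |

The last row is what one would predict. Truncation estimates $\Sigma$ at rate $n^{2/q-1}$ for $2<q\le4$, and pooling such an estimate with $\bar X$ should save a fraction $n^{1-4/q}$. Our main result is that this prediction fails as soon as $q<3$. Measured by deficiency (Hodges and Lehmann, 1970), the envelope is worth order $n^{2/3}$ additional observations at $q=3$, under the conditions in the table. For every $2\le q<3$ it is worth at most order $(\log n)^2$ observations.

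Our criterion comes from second-order minimax theory (Levit, 1980; Bickel, 1981). Lower bounds based on rare outliers go back to Bahadur and Savage (1956); see also Devroye et al. (2016). Kitamura et al. (2013) study minimax estimation when moment restrictions are slightly violated, whereas the envelope restriction holds exactly here. The main new step is the construction of a nearly normal exponential family that satisfies the envelope restriction up to an exponentially small error. Proofs are in the Supplementary Materials.

## 2 Envelope properties

**Definition 1 (Reducing subspace).** A subspace reduces a symmetric matrix $M$ if $M$ maps it into itself.

**Definition 2 (Envelope).** The envelope $\mathcal E_M(\theta)$ is the smallest subspace that reduces $M$ and contains $\theta$.

The envelope is spanned by the nonzero projections of $\theta$ on the eigenspaces of $M$. We fix $P_0=N(\theta_0,\Sigma_0)$ with $\Sigma_0>0$ and envelope dimension $1\le u<p$. In suitable orthonormal coordinates,
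$$
\theta_0=(\eta_1,\ldots,\eta_u,0,\ldots,0)^\top,\qquad
\Sigma_0=\operatorname{diag}(\omega_1,\ldots,\omega_u,\lambda_{u+1},\ldots,\lambda_p),
$$
where the $\eta_i$ are positive and the $\omega_i$ are distinct. We call the eigenvalues *separated* if $\omega_i\ne\lambda_j$ for all $i,j$.

For a semi-orthogonal $p\times k$ matrix $\Gamma$, put
$$
J(\Gamma)=\log|\Gamma^\top M\Gamma|+\log|\Gamma^\top(M+\theta\theta^\top)^{-1}\Gamma|,
\qquad D_k(\theta,M)=\min_\Gamma J(\Gamma)-J(I_p),
$$
with $J=0$ when $k=0$. Let $\widehat\Gamma_k$ be a minimizer at $(\bar X,\widehat M)$, where $\widehat M$ estimates $\Sigma$. The full Grassmannian estimator is $\widehat\theta_k=\widehat\Gamma_k\widehat\Gamma_k^\top\bar X$. The weighted estimators of Eck (2020) have the form $\sum_kw_k\widehat\theta_k$, with weights that depend on information criteria. His full Grassmannian weights, with the recommended penalty, are
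$$
w_k\propto\exp\{-nD_k(\bar X,\widehat M)-k\log n\}. \tag{2}
$$
We will need the following routine expansion.

**Lemma 1.** *Suppose the eigenvalues are separated. Near $(\theta_0,\Sigma_0)$, the functions $D_k$, $k<u$, are bounded away from zero, and the minimizing subspace $\operatorname{span}(\Gamma)$ of dimension $u$ is unique. The functions $D_u\ge0$ and $h(\theta,M)=\theta-\Gamma\Gamma^\top\theta$ are smooth there, and they vanish when $\dim\mathcal E_M(\theta)=u$. The derivative of $h$ at $(\theta_0,\Sigma_0)$ in the direction $(z,E)$ has first $u$ coordinates zero. Its $j$th coordinate, $j>u$, is*
$$
\beta_j\Big(z_j-\sum_{i\le u}\frac{\eta_iE_{ji}}{\omega_i-\lambda_j}\Big),
\qquad
\beta_j=\Big\{1+\sum_{i\le u}\frac{\omega_i\eta_i^2}{(\omega_i-\lambda_j)^2}\Big\}^{-1}. \tag{3}
$$

## 3 Guaranteed variance reduction

For a signed measure $\sigma$, write
$$
\|\sigma\|_{(q)}=\int(1+\|x\|^q)\,d|\sigma|,\qquad \mathcal L\sigma(t)=\int e^{t^\top x}d\sigma .
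$$
Let $\mathcal P(q,\epsilon)$ consist of all distributions $P$ whose mean $\theta(P)$ and covariance matrix $\Sigma(P)>0$ satisfy
$$
\dim\mathcal E_{\Sigma(P)}\{\theta(P)\}=u,\qquad \|P-P_0\|_{(q)}\le\epsilon .
$$

**Definition 3 (Gain).** The gain of $\widehat\theta$ at $P$ and the guaranteed gain are
$$
g_n(\widehat\theta,P)=\operatorname{tr}\Sigma(P)-nE_P\|\widehat\theta-\theta(P)\|^2,\qquad
G_n(q,\epsilon)=\sup_{\widehat\theta}\inf_{P\in\mathcal P(q,\epsilon)}g_n(\widehat\theta,P).
$$

The supremum is over all estimators, which may depend on $u$, $P_0$, $q$ and $\epsilon$. The sample mean has gain zero, and $g_n/\operatorname{tr}\Sigma(P)$ is the fraction of its risk that is removed. Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

Our bounds for arbitrary estimators use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $Y$ have a positive density, continuously differentiable in $t\in\mathbb R^p$, with score $S_t$. Let $X$ be a fixed function of $Y$, with law $P_t$ and continuously differentiable mean $\theta_t$. Assume that
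$$
E_tS_t=0,\qquad \partial\theta_t/\partial t^\top=E_t(X-\theta_t)S_t^\top,
$$
and that $X$ and $S_t$ have bounded second moments. In our applications $Y$ follows a smoothly parameterized regular exponential family, so these conditions hold.

**Lemma 2.** *Suppose $E_t\|S_t-(X-\theta_t)\|^2\le\Delta$ on a closed cube of half-width $r$. Then every estimator satisfies*
$$
\inf_t g_n(\widehat\theta,P_t)\le\Delta+\frac{p\pi^2}{nr^2}.
$$

As a benchmark, drop the envelope restriction and take $\epsilon$ small. Lemma 2, applied to $N(\theta_0+\Sigma_0t,\Sigma_0)$, bounds the guaranteed gain by $C/n$. This order is attained by $\bar X-(\bar X-\theta_0)/n$, whose gain is
$$
\{(2-1/n)\operatorname{tr}\Sigma(P)-\|\theta(P)-\theta_0\|^2\}/n. \tag{4}
$$

## 4 Rates for the guaranteed gain

### 4.1 A bound for all estimators below three moments

Lemma 2 directs us to families inside the envelope model that are almost exponential tilts of each other. In a natural exponential family with cumulant function $\Psi$, the mean and covariance are $\nabla\Psi$ and $\nabla^2\Psi$. For $u=1$ we thus need the gradient to be an eigenvector of the Hessian. Define the cubes
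$$
\mathcal C_r=\{t\in\mathbb R^p:\ |t_1+4r|\le r,\ \ |t_j|\le r\text{ for }j\ge2\}.
$$

**Lemma 3.** *Let $u=1$, $2\le q<3$ and $\delta>0$. There are a finite positive measure $\nu$, a vector $m$, a symmetric matrix $V$, constants $c,r_0>0$ and a function $\Psi$ with the following properties. We have $\|m-\theta_0\|+\|V-\Sigma_0\|\le\delta$, and for all $r\le r_0$ and $t\in\mathcal C_r$:*

*(a) $\Psi$ is smooth near $t$, and $\nabla^2\Psi(t)\nabla\Psi(t)$ is a multiple of $\nabla\Psi(t)$;*

*(b) $\mathcal L\nu$ is finite near $t$, and $\|e^{t^\top x}\nu(dx)\|_{(q)}\le\delta$;*

*(c) all partial derivatives of orders one to three of $\Psi(t)-\mathcal L\nu(t)-m^\top t-t^\top Vt/2$ have absolute value at most $e^{-c/r}$.*

**Theorem 1.** *Let $1\le u<p$, $2\le q<3$ and $\epsilon>0$. Then, for all large $n$,*
$$
G_n(q,\epsilon)\le C\,\frac{(\log n)^2}{n}.
$$
*The bound remains true if $\mathcal P(q,\epsilon)$ is restricted to distributions that have a smooth density and a moment generating function that is finite near the origin.*

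**Remarks:**

1. The theorem covers every choice of weights, the full Grassmannian and 1D algorithms, and every robust or moment-based modification of them. Model selection plays no part in it, since $u$ is known.
2. The sample covariance matrix is root-$n$ consistent at each least favorable distribution. Thus the standing assumption of model-free envelope theory holds at each of them. The distributions change with $n$.
3. By (4), $G_n(q,\epsilon)\ge c/n$ when $\epsilon$ is small. The power of $n$ is then correct for every $u$.

### 4.2 An estimator that attains the bound

For $u=1$ and $2<q<3$ the logarithmic factor is also correct. The reason is that the restriction of a nearly normal law to a cube whose width is a small multiple of $(\log n)^2$ must leave the envelope model when it is tilted.

For a distribution $Q$ with mean $m$ and covariance $H$, put
$$
v(Q)=(m^\top m)Hm-(m^\top Hm)m .
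$$
This vector vanishes when the envelope has dimension one. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. For a constant $\ell>0$ set
$$
a=\frac{1-2/q}{20},\quad \gamma=\frac1{20p},\quad L=\ell(\log n)^2,\quad r=\frac{\gamma\log n}{L},\quad m_0=2+2\int\|x\|^2dP_0,
$$
and define
$$
\chi(Q)=\chi_0\big(n^{2a}\|v(Q)\|^2\big)\,\chi_0\Big(m_0^{-1}\int\|x\|^2dQ\Big).
$$
Let $Q_t(dx)\propto e^{t^\top x}Q(dx)$, and let $\operatorname{ave}_t$ denote the uniform average over $[-r,r]^p$.

**Lemma 4.** *Let $u=1$ and $2<q<3$, and suppose the eigenvalues are separated. There are $\ell,\tau,\epsilon_1\in(0,1)$ such that, for all large $n$, every distribution $Q$ on $[-L,L]^p$ with $\|Q-P_0\|_{(2)}\le\epsilon_1$ satisfies $\operatorname{ave}_t\chi(Q_t)\le1-\tau$.*

Given a distribution $P$, let $Q$ be its conditional law on $[-L,L]^p$. With $\zeta=n^{-1/10}$, define the vector $\phi(P)$ by
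$$
\phi_j(P)=\frac8{\gamma\log n}\log\frac{\zeta+P(x_j>L)}{\zeta+P(x_j<-L)}
-\operatorname{ave}_t\,\frac{t_j}r\int_0^1\chi(Q_{st})\,ds. \tag{5}
$$
The second term is taken to be zero if the cube has no mass. Let $\widehat P_n$ be the empirical distribution.

**Theorem 2.** *Let $u=1$ and $2<q<3$, and suppose the eigenvalues are separated. For sufficiently small fixed $\epsilon,b>0$ and all large $n$, the estimator*
$$
\widehat\theta=\bar X-b\,\frac{\log n}n\,\phi(\widehat P_n)
$$
*has gain at least $c(\log n)^2/n$ throughout $\mathcal P(q,\epsilon)$. Consequently $G_n(q,\epsilon)\asymp(\log n)^2/n$.*

### 4.3 Weighted envelope estimation with three or more moments

Let $\widehat M$ be the sample covariance matrix, with divisor $n$, of the vectors $X_i1\{\|X_i\|\le n^{1/q}\}$. Define
$$
\hat u=\min\{k:D_k(\bar X,\widehat M)\le1/\log n\},\qquad
\widehat\theta_w=w\,\widehat\theta_{\hat u}+(1-w)\widehat\theta_p,\qquad w=b\,n^{1-4/q}. \tag{6}
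$$
Here $\widehat\theta_p=\bar X$, and we put $\widehat\theta_{\hat u}=\bar X$ if $\widehat M$ is singular.

**Theorem 3.** *Let $1\le u<p$ and $3\le q\le4$, and suppose the eigenvalues are separated. For sufficiently small fixed $\epsilon>0$,*
$$
G_n(q,\epsilon)\asymp n^{1-4/q}.
$$
*The weighted estimator (6) attains this order when the constant $b>0$ is small enough.*

**Remarks:**

1. The estimator (6) does not use the value of $u$. For $q<4$ it gives the selected dimension a weight tending to zero. In contrast, (2) is designed so that $w_u\to1$.
2. For $q>4$ we have $\mathcal P(q,\epsilon)\subset\mathcal P(4,2\epsilon)$. Under the same conditions, a fixed fraction of the risk can then be removed.

## 5 Examples

### 5.1 Rare skewed observations

This example shows the role of the third moment. Take $\theta_0=(1,0)^\top$ and $\Sigma_0=\operatorname{diag}(1,2)$, and let $\widehat M$ be the ordinary sample covariance matrix. Write $\xi=X-\theta_0$. By (3), the second coordinate of $\widehat\theta_1$ has influence function $\xi_2(1-\xi_1)/2$. Under normality its asymptotic variance is $1$, against $2$ for the sample mean.

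For $S>2$, let $N_1,N_2$ be Poisson with mean $S^{-3}$. Let $Z$ be normal with mean $(1+2/S^2,0)^\top$ and covariance $\Sigma_0-(2/S)I$, with all three independent. Put
$$
X=Z+S(-N_1-N_2,\ N_1-N_2)^\top .
$$
The mean and covariance are still $\theta_0$ and $\Sigma_0$. However, $E\xi_1\xi_2^2=-2$ and $E\xi_1^2\xi_2^2=2+2S$, so the asymptotic variance becomes $2+S/2$.

The estimator with weights (2) has the same limit law. Indeed, Lemma 1 shows that $w_0$ is exponentially small and that $w_2=O_P(1/n)$. As $S\to\infty$, the law of $X$ tends to $P_0$ in $\|\cdot\|_{(q)}$ for every $q<3$. Thus the asymptotic variance comparison anticipated in Section 3.3 of Eck (2020) can fail by an arbitrary factor in any such neighborhood.

### 5.2 Directional data

The small radius in Theorems 2 and 3 cannot be omitted. The von Mises–Fisher laws have densities proportional to $e^{t^\top x}$ on the unit sphere. By symmetry they have $u=1$ for $t\ne0$, and their score is exactly $X-\theta_t$. If $\epsilon$ is large enough for $\mathcal P(q,\epsilon)$ to contain these laws, Lemma 2 gives $G_n=O(1/n)$, whatever the value of $q$.

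## 6 Discussion

Rare observations affect an envelope estimator in two ways. They make $\widehat M$ inaccurate, and this alone produces the rate in Theorem 3. They can also correlate $\widehat M$ with $\bar X$ so that the covariance matrix repeats the error already present in the mean. Below three moments, an arbitrarily small perturbation of the normal law can produce this correlation. Lemma 3 shows that it can be maintained over a whole family with exponential accuracy.

These results concern guarantees over a class. They are compatible with a large gain at a particular distribution and with pointwise bootstrap theory. They do show that root-$n$ consistency of the inputs cannot by itself guarantee a fixed proportional reduction in risk.

Some questions remain. For $u\ge2$ and $q<3$, and also at $q=2$, our bounds differ by a factor $(\log n)^2$. We have not determined the leading constants. The estimator in Theorem 2 serves to establish sharpness, and we do not propose it for data analysis.

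## Supplementary Materials: proofs of technical results

Auxiliary symbols are local to each proof. We write $\operatorname{CP}(\nu)$ for the law of the sum of the points of a Poisson process with finite intensity $\nu$. For $(m,V)$ near $(\theta_0,\Sigma_0)$ and $\|\nu\|_{(q)}\le1$,
$$
\|N(m,V)*\operatorname{CP}(\nu)-P_0\|_{(q)}\le C\{\|m-\theta_0\|+\|V-\Sigma_0\|+\|\nu\|_{(q)}\}. \tag{7}
$$
To see this, use the equivalent norm with weight $(1+\|x\|)^q$, which is submultiplicative under convolution. In that norm $\|\operatorname{CP}(\nu)-\delta_0\|\le e^{2\|\nu\|}-1$, and normal laws depend smoothly on their parameters.

### Proof of Lemma 1

Complete $\Gamma$ to an orthogonal matrix $(\Gamma,\Gamma_0)$. Determinant identities give
$$
J(\Gamma)-J(I_p)=\log\frac{|\Gamma^\top M\Gamma|\,|\Gamma_0^\top M\Gamma_0|}{|M|}
+\log\{1+\theta^\top\Gamma_0(\Gamma_0^\top M\Gamma_0)^{-1}\Gamma_0^\top\theta\}.
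$$
Both terms are nonnegative. They vanish together exactly when $\operatorname{span}(\Gamma)$ reduces $M$ and contains $\theta$. At $(\theta_0,\Sigma_0)$ there is no such subspace of dimension below $u$, and there is exactly one of dimension $u$.

Parameterize the nearby subspaces as column spaces of $(I_u,A^\top)^\top$. At $(\theta_0+z,\Sigma_0+E)$, the quadratic part of the display in $(A,z,E)$ is
$$
\sum_{j>u}\frac1{\lambda_j}\Big[\sum_{i\le u}\frac{\{E_{ji}-(\omega_i-\lambda_j)A_{ji}\}^2}{\omega_i}+\Big(z_j-\sum_{i\le u}A_{ji}\eta_i\Big)^2\Big].
$$
Its Hessian in $A$ is positive definite. Compactness of the Grassmannian and the implicit function theorem give uniqueness and smoothness. At the minimizing $A$, the residual $z_j-\sum_iA_{ji}\eta_i$ equals (3). ∎

### Proof of Lemma 2

Give $t$ the prior density $\prod_jr^{-1}\cos^2\{\pi(t_j-t_j^0)/(2r)\}$, where $t^0$ is the center of the cube. We may assume that the Bayes risk is finite. Let $S$ be the sum of the $n$ scores and the score of the prior. Then
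$$
E\|S\|^2=nE\|S_t\|^2+p\pi^2/r^2 .
$$
Integration by parts in $t$ gives
$$
E(\widehat\theta-\theta_t)^\top S=E\operatorname{div}\theta_t=E(X-\theta_t)^\top S_t .
$$
Expanding $0\le nE\|\widehat\theta-\theta_t-S/n\|^2$ now yields
$$
Eg_n(\widehat\theta,P_t)\le E\|S_t-(X-\theta_t)\|^2+p\pi^2/(nr^2).\qquad∎
$$

### Proof of Lemma 3

The proof borrows three classical ideas:

- Functions of a distance function are transnormal (Wang, 1987).
- Measures dominated by a heavy-tailed law form a convolution algebra (Chover et al., 1973).
- Exponentially flat factors can be used to realize a prescribed expansion, as in the Borel–Ritt theorem (Balser, 2000).

We prove the versions that we need. Write $t=(s,y)$ and $x=(x_1,x_0)$ in $\mathbb R\times\mathbb R^{p-1}$. Put $\eta=\eta_1$, $\omega=\omega_1$ and $K=\operatorname{diag}(\lambda_j)/\eta$. The *order* of a monomial $s^iy^k$ will mean $2i+|k|$. We first choose a large constant $S$, then a large constant $T$, and finally $r_0$.

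**Step 1: two finite measures.** Put
$$
\kappa_2(y)=\tfrac12y^\top Ky,\qquad B=\omega K-\eta K^2=\operatorname{diag}(b_j),\qquad
H(y)=\tfrac\omega2\kappa_2(y)^2-\tfrac\eta2\kappa_2(y)\,y^\top K^2y .
$$
Let $\nu_0$ place mass $|b_j|/2$ at each of the points $(\operatorname{sgn}b_j,\pm e_j)$. Then $\int x_1x_0x_0^\top d\nu_0=B$. Let $\bar\nu_0$ be its $x_0$-marginal.

Fourth powers of linear forms span the quartic forms. Hence there are finitely supported symmetric positive measures $\mu_\pm$ with
$$
H(y)=\tfrac1{24}\int(y^\top x_0)^4\,d(\mu_+-\mu_-).
$$
Let a superscript $S$ denote the image of a measure under multiplication by $S$, and define
$$
\nu_1=S^{-3}\nu_0^S+S^{-4}(\delta_0\otimes\mu_+^S),\qquad
\mu=\eta^{-1}(S^{-3}\bar\nu_0^S+S^{-4}\mu_-^S),\qquad
K_0=K-\int x_0x_0^\top d\mu .
$$
Set $m=\theta_0-\int x\,d\nu_1$ and $V=\Sigma_0-\int xx^\top d\nu_1$. We have $\|\nu_1\|_{(q)}=O(S^{q-3})$ and $K_0=K+O(1/S)$. Fix $S$ so large that $K_0>0$, $\|\nu_1\|_{(q)}\le\delta/3$, and the required bound on $(m,V)$ holds.

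The law $\Pi_a=N(0,aK_0)*\operatorname{CP}(a\mu)$ has Laplace transform $e^{a\kappa(y)}$, where
$$
\kappa(y)=\tfrac12y^\top K_0y+\int(e^{y^\top x_0}-1)\,d\mu=\kappa_2(y)+\kappa_4(y)+O(\|y\|^6).
$$
Here $\kappa_4$ is the quartic Taylor term. By construction,
$$
\tfrac1{24}\int(y^\top x_0)^4d\nu_1=\eta\kappa_4(y)+H(y). \tag{8}
$$
The compound Poisson part of $\Pi_a$ has mean zero. Jensen's inequality, applied to the normal density, therefore gives
$$
\Pi_a\ge c_0N(0,aK_0)\ \text{ for all }a>0,\qquad
c_0=\exp\Big(-\tfrac12\int x_0^\top K_0^{-1}x_0\,d\mu\Big). \tag{9}
$$

**Step 2: a distance function.** Let $\rho$ be the signed distance to the hypersurface $s+\kappa(y)=0$, with the sign of $s+\kappa(y)$. It is analytic near the origin, and $\|\nabla\rho\|=1$. Hence $\nabla^2\rho\,\nabla\rho=0$. It follows that every smooth function $\Psi=F(\rho)$ satisfies
$$
\nabla^2\Psi\,\nabla\Psi=F''(\rho)\nabla\Psi. \tag{10}
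$$
Write $\rho=\{s+\kappa(y)\}U$. The function $U$ is analytic and even in $y$. It equals one when $y=0$, and it equals $(1+\|\nabla\kappa\|^2)^{-1/2}$ on the hypersurface. So $U=1-\frac12y^\top K^2y$ up to terms of order at least four. Consequently, up to terms of order at least six,
$$
\eta\rho+\tfrac\omega2\rho^2=\eta s+\eta\kappa_2+\tfrac\omega2s^2+\tfrac12s\,y^\top By+\eta\kappa_4+H .
$$
By (8) and symmetry in $x_0$, the function
$$
\psi_1(t)=m^\top t+\tfrac12t^\top Vt+\int(e^{t^\top x}-1)\,d\nu_1
$$
has the same expansion. Therefore
$$
R=\eta\rho+\tfrac\omega2\rho^2-\psi_1 \tag{11}
$$
is analytic near the origin and contains only terms of order at least six.

**Step 3: a dominating law.** Fix $\alpha\in(q,3)$. Let $A$ have density $\pi_\alpha(a)=\alpha(1+a)^{-\alpha-1}$ on $a>0$. The series for the incomplete gamma function gives, for $\operatorname{Re}z<0$,
$$
f(z):=Ee^{zA}=\alpha\Gamma(-\alpha)(-z)^\alpha e^{-z}+f_0(z), \tag{12}
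$$
where $f_0$ is entire and real on the real axis.

For $T\ge1$, let $W$ be the law of $(A,Z/\sqrt T)$, where $Z\mid A\sim\Pi_{AT}$. Put $z(t)=s+T\kappa(y/\sqrt T)$. Then $\mathcal LW(t)=f\{z(t)\}$ whenever $z(\operatorname{Re}t)<0$. We also have $\sup_T\|W\|_{(q)}<\infty$, because $EA^q<\infty$ and $E(\|Z/\sqrt T\|^4\mid A)\le C(A+A^2)$.

Since $\pi_\alpha*\pi_\alpha(a)\le2\pi_\alpha(a/2)\le32\pi_\alpha(a)$, the semigroup property of $\Pi_a$ gives
$$
W*W\le32W. \tag{13}
$$

**Step 4: analytic functions as Laplace transforms.** Define
$$
\hat k(z)=\Big\{1-\Big(\frac z{z-1}\Big)^{10}e^{1/z}\Big\}^{10}.
$$
This function is bounded and holomorphic in the left half-plane and continuous on its closure. In that half-plane,
$$
|\hat k(z)-1|\le2^{10}e^{\operatorname{Re}(1/z)}. \tag{14}
$$
It has a zero of order ten at infinity, and it has four continuous derivatives along the imaginary axis. Fourier inversion and a contour shift show that $\hat k(z)=\int_0^\infty e^{az}k(a)\,da$. Here $k$ is a real $C^1$ function on $\mathbb R$ that vanishes for $a\le0$. Four integrations by parts give $|k(a)|+|k'(a)|\le C(1+a)^{-4}$ for $a>0$. In particular $|k(a)|\le Ca$.

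Let $\varphi(\cdot\,;K)$ be the $N(0,K)$ density. On $x_1>0$ define the signed measures
$$
\sigma_j(dx)=-\frac\partial{\partial x_j}\{k(x_1)\varphi(x_0;x_1K_0/2)\}\,dx,\qquad j=1,\ldots,p .
$$
The absolute values of their densities are at most
$$
C\{|k'(x_1)|+|k(x_1)|(x_1^{-1}+x_1^{-1/2})\}\,\varphi(x_0;x_1K_0)\le C\pi_\alpha(x_1)\varphi(x_0;x_1K_0).
$$
By (9), $|\sigma_j|\le M_0W$ for a constant $M_0$ that does not depend on $T$. Integration by parts gives $\mathcal L\sigma_j(t)=t_j\hat k(s+y^\top K_0y/4)$ when $z(\operatorname{Re}t)<0$.

Now let $\Phi(t)=\sum_{i\ne0}\Phi_{[i]}t^i$, in multi-index notation, have real coefficients and be holomorphic on the closed polydisc $\mathbb D=\{\|t\|_\infty\le64M_0\}$. Define
$$
\sigma_\Phi=\sum_{i\ne0}\Phi_{[i]}\,\sigma_1^{*i_1}*\cdots*\sigma_p^{*i_p}.
$$
By (13) and Cauchy's inequalities, the $i$th term is dominated by $2^{-|i|}\sup_{\mathbb D}|\Phi|\,W$. Hence
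$$
|\sigma_\Phi|\le2^p\sup_{\mathbb D}|\Phi|\;W,\qquad
\mathcal L\sigma_\Phi(t)=\Phi\{t\,\hat k(s+y^\top K_0y/4)\}\quad\text{if }z(\operatorname{Re}t)<0. \tag{15}
$$

**Step 5: a positive measure.** Write $t_T=(s/T,y/\sqrt T)$, $U_T=U(t_T)$ and $z=z(t)$. Then $T\rho(t_T)=zU_T$. Define
$$
\Phi_1=U_T^\alpha e^{z(1-U_T)}-1,\qquad
\Phi_2=f_0(zU_T)-(1+\Phi_1)f_0(z)+T^\alpha R(t_T).
$$
Both functions vanish at the origin. As $T\to\infty$, uniformly on $\mathbb D$, we have $U_T\to1$, $z=O(1)$ and $R(t_T)=O(T^{-3})$. So $\Phi_1$ and $\Phi_2$ tend uniformly to zero. By (13) and (15), the measure
$$
W'=W+W*\sigma_{\Phi_1}+\sigma_{\Phi_2}
$$
satisfies $0\le W'\le2W$ for large $T$.

Let $\nu_2$ be $T^{-\alpha}$ times the image of $W'$ under $x\mapsto(Tx_1,\sqrt Tx_0)$. Then $\|\nu_2\|_{(q)}=O(T^{q-\alpha})$. Fix $T$ so large that this norm is also at most $\delta/3$, and set
$$
\nu=\nu_1+\nu_2,\qquad \Psi=\eta\rho+\tfrac\omega2\rho^2+T^{-\alpha}f(T\rho).
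$$
For small $r$ we have $\rho<0$ on $\mathcal C_r$. Thus (10) proves (a).

To prove (c), note that (12) gives
$$
(1+\Phi_1)f(z)+\Phi_2=f(zU_T)+T^\alpha R(t_T) \tag{16}
$$
when $z$ and $zU_T$ lie in the left half-plane. By (15), $\mathcal LW'(t)$ is the left side of (16), with the arguments of $\Phi_1$ and $\Phi_2$ multiplied by $\hat k(s+y^\top K_0y/4)$.

Let $t_T$ range over the complex polydisc of radius $2r$ about $(-4r,0)$. For small $r$ we have $z(\operatorname{Re}t)<0$. Moreover, $z$, $zU_T$ and $s+y^\top K_0y/4$ all lie within $3Tr$ of $-4Tr$. Reciprocals of points in this disc have real part at most $-1/(7Tr)$. Since $|f|\le1$, equations (14) and (16) imply
$$
\mathcal L\nu_2=T^{-\alpha}f(T\rho)+R+O(e^{-1/(7Tr)})
$$
on that polydisc. By (11), the same error bound holds for $\Psi-\psi_1-\mathcal L\nu_2$. Cauchy's inequalities give (c) with $c=1/(8T)$ and $r_0$ small.

It remains to prove (b). The function $\mathcal L\nu$ is finite near $\mathcal C_r$ and bounded on it, uniformly for small $r$. Since $j\,\mathcal C_r=\mathcal C_{jr}$, the functions $e^{t^\top x}$, $t\in\mathcal C_r$, stay bounded in each $L^j(\nu)$ as $r\to0$. They converge pointwise to one, and hence converge in each $L^j(\nu)$. The measure $\nu$ has a finite moment of order greater than $q$. Hölder's inequality therefore gives
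$$
\|e^{t^\top x}\nu(dx)\|_{(q)}\to\|\nu\|_{(q)}\le2\delta/3,
$$
uniformly on $\mathcal C_r$. ∎

### Proof of Theorem 1

First let $u=1$, and apply Lemma 3 with $\delta$ small. For $t\in\mathcal C_r$ put
$$
m_t=\nabla(\Psi-\mathcal L\nu)(t),\qquad V_t=\nabla^2(\Psi-\mathcal L\nu)(t),\qquad
P_t=N(m_t,V_t)*\operatorname{CP}(e^{t^\top x}\nu).
$$
The mean and covariance of $P_t$ are exactly $\nabla\Psi(t)$ and $\nabla^2\Psi(t)$. For small $\delta$ and $r$, Lemma 3 and (7) show that $V_t>0$, that the mean is nonzero, and that $P_t\in\mathcal P(q,\epsilon)$. Each $P_t$ has a smooth density and a moment generating function that is finite near zero.

In Lemma 2, let $Y$ consist of the normal vector and the Poisson process. The score of the Poisson process is the centered sum of its points. Since $\partial m_t/\partial t^\top=V_t$, the part of the normal score due to the mean is the centered normal vector. So $S_t-(X-\theta_t)$ is the part of the normal score due to the covariance. By (c),
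$$
E_t\|S_t-(X-\theta_t)\|^2=\tfrac12\sum_j\operatorname{tr}\{(V_t^{-1}\partial_jV_t)^2\}\le Ce^{-2c/r}.
$$
Taking $r=c/\log n$ proves the bound.

For $u>1$, use this construction on coordinates $1,u+1,\ldots,p$. For $2\le i\le u$, take independent coordinates with laws $N(\eta_i+\omega_it_i,\omega_i)$, $|t_i|\le r$. Their scores equal the centered coordinates. The mean vector is now a sum of $u$ nonzero eigenvectors of the covariance matrix, with eigenvalues close to the distinct numbers $\omega_1,\ldots,\omega_u$. The envelope therefore has dimension $u$, and the same bound follows. ∎

### Proof of Lemma 4

We use the inequality of Brudnyi and Ganzburg (1973). It states that a real polynomial $f$ of degree at most $k$, a cube $\mathcal C\subset\mathbb R^p$ and a subset $E\subset\mathcal C$ of positive measure satisfy
$$
\sup_{\mathcal C}|f|\le(4p|\mathcal C|/|E|)^k\sup_E|f| .
$$
Bernstein's inequality, applied in each variable, extends the bound to the complex polydisc with the same center and half-width, at the cost of a factor $3^{pk}$. Put $A=8p3^p$, $\delta=1/(4A)$ and $\tau=\delta^p/2$.

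The constant $\ell$ is chosen in Step 3 and depends only on $q$ and $P_0$. If the lemma fails for this $\ell$, there is a sequence $n\to\infty$ with laws $Q$ on $[-L,L]^p$ such that $\|Q-P_0\|_{(2)}\to0$ and
$$
\mathcal G=\{t\in[-r,r]^p:\chi(Q_t)>0\}
$$
fills more than a fraction $1-\tau$ of the cube. We derive a contradiction.

**Step 1: the envelope equation holds approximately on a polydisc.** Let $\psi=\log\mathcal LQ$. For $t\in\mathcal G$ the second moment of $Q_t$ is bounded. Convexity then gives $\psi(t)\le t^\top\nabla\psi(t)\le Cr$, so $\int(1+\|x\|^2)e^{t^\top x}dQ\le C$.

The set $\mathcal G$ meets each of the $2^p$ corner cubes on which all $|t_j|\ge r/2$. Summing over one point in each corner gives
$$
\int(1+\|x\|^2)e^{r\|x\|_1/2}dQ\le C .
$$
On the complex polydisc $\|t\|_\infty\le r/2$ we therefore have $\mathcal LQ=1+O(r)$. There the functions $m=\nabla\psi$ and $H=\nabla^2\psi$ are holomorphic and bounded, and $m=\theta(Q)+O(r)$. In particular, $v(Q_t)$ extends to a bounded holomorphic function $v(t)$.

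On $\|t\|_\infty\le\delta r$, the Taylor polynomial of $v$ of degree $k$ has error at most $C(2\delta)^k$. On at least half of the real cube of half-width $\delta r$ we have $\|v\|\le n^{-a}$. Hence
$$
\sup_{\|t\|_\infty\le\delta r}\|v(t)\|\le CA^k\{n^{-a}+(2\delta)^k\}.
$$
Take $k=\lfloor a\log n/\log(2A)\rfloor$. The right side is then $O(n^{-a_1})$, where $a_1=a\log2/\log(2A)$.

Write $\approx$ for equality up to $O(n^{-a_1}\log^Cn)$, and put $\mu=m^\top Hm/m^\top m$. On the polydisc of radius $\delta r/2$, Cauchy's inequalities give
$$
Hm\approx\mu m,\qquad \sum_jm_j\partial_jH+H^2\approx\mu H+m\nabla\mu^\top . \tag{17}
$$
They also show that the first derivatives of $H$ and $\mu$ are $O(\log n)$.

**Step 2: a linear identity.** Put $e=\theta(Q)/\|\theta(Q)\|$ and $\Pi=I-ee^\top$. Restrict to $t=se$ with complex $|s|\le\delta r/2$, and let a prime denote $d/ds$. The function $m_e=e^\top m$ is bounded away from zero.

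The first relation in (17) gives
$$
m_e(\Pi m)'\approx(\mu I-\Pi H)\Pi m,\qquad \Pi m(0)=0 .
$$
Gronwall's inequality along rays yields $\Pi m\approx0$. It follows that $\Pi He=(\Pi m)'\approx0$ and $\mu\approx m_e'$.

Multiply the second relation in (17) by $\Pi$ on both sides. The matrix $K=\Pi H\Pi/m_e$ then satisfies the Riccati equation
$$
K'\approx-K^2 .
$$
Let $\beta\perp e$ be a unit eigenvector for the largest eigenvalue $1/\xi$ of $K(0)$. The vector $Z(s)=(\xi+s)K(s)\beta-\beta$ satisfies $Z(0)=0$ and $Z'\approx-KZ$. Thus $Z\approx0$, and so $(\xi+s)\beta^\top H\beta\approx m_e$.

For a function $f$ of one variable, define
$$
\mathcal J(f)=\int\big[(\beta^\top x)^2\{\xi f(e^\top x)+f'(e^\top x)\}-(e^\top x)f(e^\top x)\big]\,dQ .
$$
Since $\beta^\top m\approx0$, we have shown that $\mathcal J\{z\mapsto\exp(sz)\}\approx0$ for $|s|\le\delta r/2$. Cauchy's inequalities give, for all $k\ge0$,
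$$
|\mathcal J(z^k)|\le Cn^{-a_1/2}\,k!\,\{2/(\delta r)\}^k. \tag{18}
$$

**Step 3: a test polynomial.** Let $\lambda=\max_j\lambda_j$. Along a subsequence, $e\to e_1$, $\xi\to\eta_1/\lambda$, and $\beta$ tends to a unit eigenvector of $\Sigma_0$ with eigenvalue $\lambda$.

Put $\xi_0=\eta_1/(2\lambda)$, and let $\Xi\sim N(\eta_1,\omega_1)$. For $z_0<0$ consider the entire function
$$
f(z)=\cos\sqrt{2\xi_0(z-z_0)} .
$$
As $z_0\to-\infty$, we have $Ef(\Xi)=\cos\sqrt{2\xi_0|z_0|}+o(1)$. The derivative of $Ef(\Xi)$ in $z_0$, which is $-Ef'(\Xi)$, therefore takes both signs. Since $\lambda\ne\omega_1$, we can fix $z_0<0$ with $(\lambda-\omega_1)Ef'(\Xi)>0$.

Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N=\lceil(\xi_0\sqrt pL)^{1/2}\rceil$, and put
$$
f_n(z)=\mathcal T_N\{1-\xi_0(z-z_0)/N^2\}.
$$
Then $f_n\to f$ locally uniformly in $\mathbb C$. For large $n$ and real $|z|\le\sqrt pL$, the argument of $\mathcal T_N$ lies in $[-1,3]$. There are two cases.

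- If $z\ge z_0$, then $|f_n|\le1$ and $|f_n'|\le\xi_0$.
- If $z<z_0$, then $f_n>0$ and $|f_n'|\le\xi_0f_n$, because $0\le\mathcal T_N'/\mathcal T_N\le N^2$ on $[1,\infty)$. Hence $\xi f_n+f_n'\ge0$ and $-zf_n\ge0$.

The integrand of $\mathcal J(f_n)$ is therefore at least $-C(1+\|x\|^2)$ on $[-L,L]^p$. Truncate it from above at $M(1+\|x\|^2)$, use $\|Q-P_0\|_{(2)}\to0$, and then let $M\to\infty$. With Stein's identity, this gives
$$
\liminf\mathcal J(f_n)\ge E\{\lambda f'(\Xi)-(\Xi-\eta_1)f(\Xi)\}=(\lambda-\omega_1)Ef'(\Xi)>0. \tag{19}
$$

On the other hand, $|f_n|\le7^N$ on the complex disc $|z|\le L$. The coefficient of $z^k$ in $f_n$ thus has modulus at most $7^NL^{-k}$. By (18) and $rL=\gamma\log n$,
$$
|\mathcal J(f_n)|\le C\,7^Nn^{-a_1/2}\sum_{k=0}^N\Big(\frac{2N}{\delta\gamma\log n}\Big)^k .
$$
Here $N/\log n\to(\xi_0\sqrt p\,\ell)^{1/2}$. Choose $\ell$ so that this limit is smaller than both $\delta\gamma/4$ and $a_1/(4\log7)$. Then $\mathcal J(f_n)\to0$, which contradicts (19). ∎

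### Proof of Theorem 2

All bounds below are uniform over $P\in\mathcal P(q,\epsilon)$. Write $\theta=\theta(P)$ and $B=[-L,L]^p$, and define
$$
\operatorname{div}\phi(P)=\sum_j\frac d{ds}\,\phi_j\big(\{1+s(x_j-\theta_j)\}P\big)\Big|_{s=0}.
$$

**Step 1: linearization.** The quantity $\chi(Q_t)$ is a function of $\int F_t\,dP$, where $F_t(x)=1_B(x)e^{t^\top x}(1,x,xx^\top)$. For $t\in[-r,r]^p$ and large $n$,
$$
\|F_t\|\le CL^2n^{p\gamma}\le n^{1/10}.
$$
By Jensen's inequality, the first component of $\int F_t\,dP$ is at least $3/4$ for large $n$. At moment vectors of positive measures whose first component is at least $1/2$, the function has first and second derivatives of size $O(n^{2a})=O(n^{1/10})$. Here we use that the second cutoff in $\chi$ bounds the normalized moments.

The remainder after linear expansion at $P$ is therefore at most
$$
Cn^{1/10}\Big\|\int F_t\,d(\widehat P_n-P)\Big\|^2 .
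$$
This bound also holds when the empirical first component is below $1/2$, since the norm is then at least $1/4$ and $0\le\chi\le1$. The remainder has $L^2$ norm $O(n^{-7/10})$.

The logarithms in (5) have second derivatives bounded by $\zeta^{-2}$, so their remainders have $L^2$ norm $O(n^{-4/5})$. By independence and the Cauchy–Schwarz inequality,
$$
nE(\bar X-\theta)^\top\phi(\widehat P_n)=\operatorname{div}\phi(P)+O(n^{-1/5}). \tag{20}
$$

**Step 2: the divergence.** Multiplying $P$ by $1+s(x_j-\theta_j)$ changes $\chi(Q_t)$ at the rate $\partial\chi(Q_t)/\partial t_j$. The second term of (5) therefore contributes
$$
r^{-1}\{\chi(Q)-\operatorname{ave}_t\chi(Q_t)\}
$$
to the divergence. Put $p_{j\pm}=P(\pm x_j>L)$. Since $|\theta_j|\le L/2$ for large $n$, the first term contributes at least
$$
\frac4r\sum_{j,\pm}\frac{p_{j\pm}}{\zeta+p_{j\pm}}\ge\frac4r\,\frac{P(B^c)}{\zeta+P(B^c)} .
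$$
If $P(B^c)>\zeta$, the two contributions sum to at least $1/r$.

If $P(B^c)\le\zeta$, Hölder's inequality gives $\|Q-P\|_{(2)}\le C\zeta^{1-2/q}=Cn^{-2a}$. Since $v(P)=0$, we obtain $\|v(Q)\|\le Cn^{-2a}$. For $\epsilon\le\epsilon_1/3$ and large $n$, it follows that $\|Q-P_0\|_{(2)}\le\epsilon_1$ and $\chi(Q)=1$. Lemma 4 then bounds the sum below by $\tau/r$.

In both cases $\operatorname{div}\phi(P)\ge\tau/r=(\tau\ell/\gamma)\log n$.

**Step 3: the gain.** Each coordinate of $\phi$ is bounded by $1+8/\gamma$. By (20),
$$
g_n(\widehat\theta,P)\ge\frac{(\log n)^2}n\Big\{\frac{2b\tau\ell}\gamma-b^2p(1+8/\gamma)^2-o(1)\Big\}.
$$
The expression in braces has a positive limit when $b$ is small. Theorem 1 gives the matching bound. ∎

### Proof of Theorem 3

Put $T=n^{1/q}$ and $\varrho=T^2/n$, so that $n^{-1/2}\le\varrho\le n^{-1/3}$. The asserted rate is $1/(n\varrho^2)$.

**Bound for all estimators.** Let $\theta_t=\theta_0+\Sigma_0t$. Choose orthogonal matrices $R_t$, smooth in $t$, such that $R_0=I$ and $R_t\theta_0$ is parallel to $\theta_t$.

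Let $v_l$ run through the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. The matrices $v_lv_l^\top$ span the symmetric matrices and sum to $pI$. We can therefore write
$$
R_t\Sigma_0R_t^\top-\Sigma_0=\sum_lc_l(t)v_lv_l^\top ,
$$
with smooth coefficients that satisfy $|c_l(t)|\le Ar$ on $[-r,r]^p$, for some constant $A>0$ and all small $r$.

Take $r=c\varrho$. Let $\nu_t$ place mass $\{2Ar+c_l(t)\}/(2T^2)$ at each of $\pm Tv_l$, and put $P_t=N(\theta_t,\Sigma_0)*\operatorname{CP}(\nu_t)$. This law has mean $\theta_t$ and covariance $R_t\Sigma_0R_t^\top+2AprI$. Its envelope therefore has dimension $u$. Also $\|\nu_t\|_{(q)}\le CrT^{q-2}=Cc$. By (7), $P_t\in\mathcal P(q,\epsilon)$ when $c$ is small.

The score of the normal part is the centered normal vector. The compound Poisson part has second moment $O(r)$, and the score of its Poisson process has second moment $O\{1/(rT^2)\}$. Lemma 2 gives
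$$
G_n(q,\epsilon)\le C\Big(r+\frac1{rT^2}+\frac1{nr^2}\Big)\le\frac C{n\varrho^2},
$$
where the last step uses $n\varrho^3\le1$.

**Attainment.** Let $Y_i=X_i1\{\|X_i\|\le T\}$, and write $\theta=\theta(P)$ and $\Sigma=\Sigma(P)$. Truncation changes the first and second moments by $O(T/n)$ and $O(\varrho)$, respectively. For $k\ge4$ we have $E\|Y_i\|^k\le CT^k/n$. Rosenthal's inequality then gives, uniformly over the class,
$$
\|\bar X-\theta\|_{L^3}+\|\bar Y-\theta\|_{L^6}\le Cn^{-1/2},\qquad \|\widehat M-\Sigma\|_{L^3}\le C\varrho. \tag{21}
$$

Put $\Delta=(\bar X-\theta,\widehat M-\Sigma)$ and $H=\bar X-\widehat\theta_{\hat u}$. Suppose that $\epsilon$ is small and $n$ is large. On the event $\|\Delta\|\le1/\log n$, Lemma 1 gives $D_u=O(\|\Delta\|^2)$. On that event $\hat u=u$ and $H=h(\bar X,\widehat M)$. We always have $\|H\|\le\|\bar X\|$. With $\dot h_P$ the derivative of $h$ at $(\theta,\Sigma)$, it follows that
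$$
\|H-\dot h_P\Delta\|\le C(\log n)^2\|\Delta\|^2,\qquad
\|H\|\le C\|\Delta\|+C\,1\{\|\Delta\|>1/\log n\}.
$$
By (21) and the inequalities of Markov and Hölder, $nE\|H\|^2\le Cn\varrho^2$ and
$$
nE(\bar X-\theta)^\top H=nE(\bar X-\theta)^\top\dot h_P\Delta+O(\sqrt n\,\varrho^2\log^2n).
$$
The last term tends to zero. Again by (21),
$$
nE\{(\bar X-\theta)\otimes(\widehat M-\Sigma)\}=E\{(X_1-\theta)\otimes(Y_1Y_1^\top-Y_1\theta^\top-\theta Y_1^\top)\}+o(1).
$$
The integrand on the right is bounded by $C(1+\|x\|^3)$. Under $P_0$ its expectation tends to the third central moment tensor of $P_0$, which is zero. Since $q\ge3$, its expectation under $P$ is $O(\epsilon)+o(1)$. Formula (3) and the smoothness of $h$ now give
$$
nE(\bar X-\theta)^\top H\ge\sum_{j>u}\beta_j\lambda_j-C\epsilon-o(1)\ge c_1>0 .
$$
Finally, $\widehat\theta_w=\bar X-wH$ with $w=b/(n\varrho^2)$. Therefore
$$
g_n(\widehat\theta_w,P)\ge2wc_1-Cw^2n\varrho^2\ge\frac{bc_1}{n\varrho^2}
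$$
when $b$ is small enough. ∎
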